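# The Exact Power of Regularization Scheduling in Continual Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When jointly separable tasks recur, weakly regularized continual learning retains at least half of the offline maximum margin. We determine how much more can be gained by scheduling the regularization strength. With $m$ stages of constant strength, the optimal worst-case fraction of the margin is exactly
$$c_m=\cos^{m+1}\!\Big(\frac{\pi}{2m+2}\Big).$$
An explicit, data-independent sequence of strengths attains this value as the stages grow long. Conversely, a single pair of tasks holds all $m$-stage schedules and all task orderings to at most $c_m+\varepsilon$, even if they are chosen with knowledge of the data. We also find, up to constant factors, the optimal rate at which the margin can be recovered in terms of passes over the tasks.

## 1 Introduction

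A continual learner that eventually classifies every task correctly may still be worse than a learner trained on all tasks together. For linear classifiers, the margin is a natural measure of this gap.

Evron et al. (2023) showed that weakly regularized continual classification performs sequential projections, which they call Sequential Max-Margin. Under a constant regularization strength and cyclic or random task orderings, these projections converge to a solution of all tasks. Its norm is at most twice the minimum (their Theorem 4.7), so at least half of the margin survives. Their simulation with 1,000 tasks suggests that the factor 2 can be approached. They also characterized the effect of *scheduling* the strength, and exhibited schedules that destroy convergence or the norm guarantee.

We ask how far the best schedule can improve on one half. To our knowledge, neither the optimal guarantee nor a lower bound for all schedules was known.

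**Our Contributions.**

- An explicit schedule with $m$ stages guarantees a fraction $c_m$ of the maximum margin, for any number of tasks in any dimension (Theorem 4.1).
- No $m$-stage schedule guarantees more, even on two tasks and with data-dependent strengths, stage lengths, and orderings (Theorem 4.2). In particular, the factor 2 is tight for two tasks.
- For a large budget of $n$ passes, the optimal lost fraction of the margin is $\Theta(\kappa^2/n)$, where $\kappa$ is the data radius divided by the margin. The lower bound uses four samples and also holds at finite regularization strengths (Section 5).

## 2 Setting

There are $T\ge2$ tasks, given by nonempty finite sets $S_1,\dots,S_T\subset\mathbb R^D$ with union $S$. Labels are absorbed into the samples, so $x$ stands for a sample multiplied by its label.

**Notation.** Norms are Euclidean and $[n]=\{1,\dots,n\}$. For a closed convex set $C$, we write $\Pi_C$ for the projection onto $C$ and $d(\cdot,C)$ for the distance to it. Let $R=\max_{x\in S}\|x\|$.

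**Assumption 2.1 (Joint separability).** The feasible sets $\mathcal W_i=\{w:\langle x,w\rangle\ge1\ \ \forall x\in S_i\}$ have a nonempty intersection $\mathcal W^\star$.

Let $w^\star$ be the minimum-norm point of $\mathcal W^\star$, and let $\kappa=R\|w^\star\|\ge1$. The offline maximum margin is $1/\|w^\star\|$.

**Definition 2.2 (Margin ratio).** For $v\ne0$,
$$\rho(v)=\|w^\star\|\,\min_{x\in S}\frac{\langle x,v\rangle}{\|v\|}\le1 .$$

**Definition 2.3 (Orderings and passes).** An *ordering* assigns a task $\tau(t)\in[T]$ to each iteration $t$. A *pass* is a block of consecutive iterations in which every task appears. We always count disjoint passes, and their internal orders may differ.

## 3 Algorithmic Bias of Scheduled Regularization

We study the regularized learner of Evron et al. (2023).

> **Scheme 1 (Regularized continual learning).** Set $w_0^{(\lambda)}=0$ and
> $$w_t^{(\lambda)}=\arg\min_w\ \sum_{x\in S_{\tau(t)}}e^{-\langle x,w\rangle}+\frac{\lambda_t}{2}\big\|w-w_{t-1}^{(\lambda)}\big\|^2 .$$

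Write $\lambda_t=\lambda^{\ell_t}$. We call $\ell_t>0$ the *level* of iteration $t$. A *schedule* is a sequence of levels, and a *stage* is a maximal block of consecutive iterations with the same level. As $\lambda\to0$, the level becomes the target margin of a projection.

> **Scheme 2 (Scheduled Sequential Max-Margin).** Set $v_0=0$ and
> $$v_t=\Pi_{\ell_t\mathcal W_{\tau(t)}}(v_{t-1}).$$

The rescaled iterates $w_t=v_t/\ell_t$ satisfy $w_t=\Pi_{\mathcal W_{\tau(t)}}\big(\tfrac{\ell_{t-1}}{\ell_t}w_{t-1}\big)$. This is Scheme 3 of Evron et al. (2023), with arbitrary positive multipliers.

**Lemma 3.1 (Weak regularization).** For every fixed $t$, we have $w_t^{(\lambda)}/\ln(1/\lambda)\to v_t$ as $\lambda\to0$. Hence $\rho(w_t^{(\lambda)})\to\rho(v_t)$ for $t\ge1$.

Evron et al. (2023) proved convergence in direction for almost all datasets. Our constructions are not generic, so we prove it for all datasets, following the variational approach of Schliserman et al. (2026).

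We also need to know how quickly a stage approaches feasibility.

**Lemma 3.2 (Halving).** From any starting point, $\lceil4\kappa^2\rceil$ passes at a constant level $\ell$ reduce the distance to $\ell\mathcal W^\star$ by a factor of at least 2.

For cyclic orderings, this replaces $T^2$ by $T$ in the exponent of Theorem 4.12 of Evron et al. (2023). Appendix A proves both lemmas.

## 4 The Margin Attainable with $m$ Stages

### 4.1 An Optimal Schedule

Let $\theta=\pi/(2m+2)$, and use in stage $j\in[m]$ the level
$$L_j=\cos^j\theta\,\sin(j\theta). \tag{1}$$
These levels increase, so the regularization weakens from stage to stage. The last level is $L_m=c_m$.

**Theorem 4.1 (Margin guarantee).** Let $\varepsilon\in(0,\tfrac12]$. Run Scheme 2 with the levels (1) and at least $\lceil4\kappa^2\rceil\lceil\log_2(4\kappa/\varepsilon)\rceil$ passes in each stage. Then the final iterate $v$ satisfies
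$$\rho(v)\ge c_m-\varepsilon .$$

The factor-2 bound compares the iterates with the single solution $w^\star$. However, every completed stage supplies another offline solution. The proof, in Appendix B, compares each stage with a suitable mixture of $w^\star$ and these earlier solutions.

### 4.2 Adversarial Construction: Two Tasks Against All Schedules

Our main result shows that Theorem 4.1 cannot be improved.

**Theorem 4.2 (Lower bound).** For every $m\ge1$ and $\varepsilon>0$, there are two jointly separable tasks in $\mathbb R^{2m+3}$ such that
$$\rho(v_t)\le c_m+\varepsilon$$
for every ordering, every schedule with at most $m$ stages, and every $t\ge1$.

The tasks are fixed before the schedule. The levels need not be monotone, and stages may have any lengths.

The construction, in Appendix C, has three parts.

1. We place $m$ hyperplanes so that reflecting the iterate across one of them satisfies all the later ones. Each stage then uncovers at most one new direction, and all combinations of the $m$ directions have a poor margin.
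2. We approximate each reflection by many projections, which rotate the iterate through half a circle.
3. We encode the whole list of projections in two tasks, using samples of very different scales.

**Corollary 4.3 (Exact value).** The optimal worst-case margin ratio with $m$ stages of unrestricted length is $c_m$. Thus $(\pi^2/8+o(1))/\varepsilon$ stages are necessary and sufficient to guarantee a ratio of $1-\varepsilon$.

This follows from the two theorems and $1-c_m\sim\pi^2/(8m)$.

| Stages $m$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Optimal ratio $c_m$ | 0.500 | 0.650 | 0.729 | 0.812 | 0.894 | 0.988 |

**Remark 4.4 (The factor 2).** Under a constant level $1$ and a cyclic or random ordering, the limit $w_\infty$ lies in $\mathcal W^\star$, almost surely in the random case. Thus $\|w^\star\|/\|w_\infty\|\le\rho(w_\infty)$. Taking $m=1$ shows that the bound $\|w_\infty\|\le2\|w^\star\|$ is tight for two tasks in $\mathbb R^5$.

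## 5 Extension: A Budget of Passes

We now limit the number of passes and allow any number of stages.

**Theorem 5.1 (Upper bound in passes).** Let $n\ge30\kappa^2(1+\log_2\kappa)$. There is an assignment of levels to $n$ passes, depending only on $n$ and $\kappa$, whose final iterate $v$ satisfies
$$1-\rho(v)\le\frac{210\,\kappa^2}{n}.$$

Call a maximal block of consecutive iterations on the same task a *visit*.

**Theorem 5.2 (Lower bound in passes).** For every $\kappa>1$ and integer $k\ge1$, there are two tasks, each consisting of two unit vectors in $\mathbb R^3$, with $\|w^\star\|=\kappa$ and the following property. Every iterate $v$ produced during the first $k$ visits satisfies
$$\rho(v)\le\Big(1+\frac{\kappa^2-1}{11k}\Big)^{-1/2}.$$
This holds for Scheme 2 with any levels, and for Scheme 1 with any finite strengths $\lambda_t>0$.

For $n\ge\kappa^2$ cyclic passes, take $k=2n$. Since $1-(1+z)^{-1/2}\ge z/4$ on $[0,1]$, we get
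$$1-\rho(v)\ge\frac{\kappa^2-1}{88n}.$$
The same holds for any $T$, by letting tasks $2,\dots,T$ coincide. So for $\kappa\ge2$ and $n$ as in Theorem 5.1, the optimal worst-case loss is $\Theta(\kappa^2/n)$, uniformly in $T$. Appendix D contains the proofs.

## 6 Related Work

The closest work is Evron et al. (2023), whose constant-strength guarantee is our case $m=1$. Schliserman et al. (2026) extend its projection description to homogeneous networks. Jung et al. (2025) show that a different learner, taking a fixed number of gradient steps per task, converges in direction to $w^\star$. Regularization strengths have also been optimized for the loss in continual regression (Levinstein et al., 2025) and for the excess risk in high-dimensional continual classification (Karpel et al., 2026).

With increasing levels, Scheme 2 is a rescaled iteration of Halpern (1967), anchored at the origin. The qualitative fact that some schedules recover $w^\star$, such as $\ell_t=t$ under a cyclic ordering, therefore follows from Bauschke (1996). Sharp analyses of Halpern's iteration bound the fixed-point residual (Lieder, 2021; Park and Ryu, 2022; Bravo et al., 2026). That residual vanishes on all of $\mathcal W^\star$, so it does not control the margin. Barros et al. (2026) bound the distance to the nearest feasible point under error-bound assumptions.

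Other algorithms approximate the maximum margin by different updates (Krauth and Mézard, 1987; Gentile, 2001). In particular, the order $\kappa^2/\varepsilon$ is familiar from Gilbert's algorithm and coresets (Gärtner and Jaggi, 2009). Coreset lower bounds count samples, so they do not apply to a learner that fits whole tasks.

Several of our tools have precedents. The moving comparator in Appendix B is inspired by Zamani and Glineur (2023). Lemma 3.2 uses the progress measure of Novikoff (1962). Rotation by many small projections is classical, and appears in Hundal (2004) and Evron et al. (2022, 2023). Hundal also steers an orbit using only two convex sets, and Bauschke et al. (2016) study alternating projections between a line and an epigraph. Theorem 5.2 exploits the well-known slowness of alternating projections between nearly parallel lines.

## 7 Discussion and Future Work

Scheduling can recover the margin that a constant strength loses, and $c_m$ gives the exact worst-case return on each change of strength.

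Our construction for Theorem 4.2 has a very large $\kappa$ and a dimension that grows with $m$. The exact values for fixed $\kappa$ or fixed $D$ remain open. Except for Theorem 5.2, our margin bounds apply to Scheme 1 when $\lambda\to0$ after the number of iterations is fixed. Finally, the levels (1) depend on $m$, and we do not know the best guarantee of a schedule that may be stopped after any stage.

## Appendix A. Proofs for the Algorithmic Bias (Section 3)

Auxiliary notation is local to each appendix. We use two standard facts throughout.

- **(P1)** Projections onto closed convex sets are nonexpansive. In particular, they never increase the distance to a point of the set.
- **(P2)** By the KKT conditions, $v_t-v_{t-1}=\sum_{x\in S_{\tau(t)}}\alpha_xx$, where $\alpha_x\ge0$, and $\alpha_x=0$ whenever $\langle x,v_t\rangle>\ell_t$.

**Proof of Lemma 3.1.** Let $\Lambda=\ln(1/\lambda)$. The vector $u_t=w_t^{(\lambda)}/\Lambda$ minimizes
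$$G(u)=\tfrac12\|u-u_{t-1}\|^2+\Lambda^{-2}\sum_{x\in S_{\tau(t)}}e^{\Lambda(\ell_t-\langle x,u\rangle)}.$$
Assume inductively that $u_{t-1}\to v_{t-1}$. Then $G(u_t)\le G(v_t)\to\frac12\|v_t-v_{t-1}\|^2$, so $u_t$ stays bounded. Each limit point of $u_t$ lies in $\ell_t\mathcal W_{\tau(t)}$, since otherwise the exponential term would diverge. It is also no farther from $v_{t-1}$ than $v_t$ is. By uniqueness of the projection, it equals $v_t$. ∎

**Proof of Lemma 3.2.** Let $d$ be the initial distance. By (P1), all iterates stay within $2d$ of the starting point. By (P2),
$$\|v_t-v_{t-1}\|\le R\sum_x\alpha_x\le R\,\langle v_t-v_{t-1},w^\star\rangle .$$
Summing shows that the total path length is at most $2\kappa d$. Hence one of the passes has path length at most $d/(2\kappa)$.

This pass meets every set $\ell\mathcal W_i$, so its final iterate $v$ satisfies $\langle x,v\rangle\ge\ell-Rd/(2\kappa)$ for all $x\in S$. Therefore $v+\frac{Rd}{2\kappa}w^\star\in\ell\mathcal W^\star$, and $d(v,\ell\mathcal W^\star)\le d/2$. Later steps do not increase this distance. ∎

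## Appendix B. Proofs for the Optimal Schedule (Section 4.1)

For any $\theta\in(0,\pi/2)$, define $L_j$ by (1) for all $j\ge0$, and let $\Delta_j=L_j-L_{j-1}$. The addition formulas give
$$\Delta_j=\cos^{j-1}\theta\,\sin\theta\,\cos(j\theta),\qquad L_j+\Delta_j=\frac{L_{j+1}}{\cos^2\theta}. \tag{2}$$
In the rest of this appendix, $\theta=\pi/(2m+2)$. Then $0<\Delta_j\le\theta$ for $j\in[m]$, and
$$L_m=c_m\ge1-\tfrac12(m+1)\theta^2=1-\tfrac{\pi\theta}{4}>\tfrac14. \tag{3}$$

Let $V_j$ be the iterate at the end of stage $j$, with $V_0=0$. Set $d_j=d(V_j,L_j\mathcal W^\star)$ and $q_j=\tan(j\theta)$.

**Lemma B.1.** $\displaystyle\|V_m\|\le\|w^\star\|+\sum_{j=1}^{m-1}(q_{j+1}-q_j)\,d_j$.

**Proof.** Let $\widehat V_j$ be the projection of $V_j$ onto $L_j\mathcal W^\star$. Define
$$z_1=w^\star,\qquad z_{j+1}=z_j+(q_{j+1}-q_j)\widehat V_j,\qquad \sigma_j=\frac{\cos^j\theta}{\cos(j\theta)}.$$
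We have $\sigma_1=1$ and, for $j<m$,
$$q_{j+1}-q_j=\frac{\sin\theta}{\cos(j\theta)\cos((j+1)\theta)},\qquad \sigma_{j+1}=\sigma_j+(q_{j+1}-q_j)L_j. \tag{4}$$
Since $\mathcal W^\star$ is convex, induction gives $z_j\in\sigma_j\mathcal W^\star$.

Consider the potential
$$\Phi_j(v)=\big(\|v\|^2+\|q_jv-z_j\|^2\big)^{1/2}.$$
Its square is $(1+q_j^2)\|v-o_j\|^2$ plus a constant, where
$$o_j=\frac{q_j}{1+q_j^2}\,z_j\ \in\ \sin(j\theta)\cos(j\theta)\,\sigma_j\mathcal W^\star=L_j\mathcal W^\star .$$
So (P1) gives $\Phi_j(V_j)\le\Phi_j(V_{j-1})$. Moreover,
$$q_{j+1}V_j-z_{j+1}=(q_jV_j-z_j)+(q_{j+1}-q_j)(V_j-\widehat V_j),$$
and hence $\Phi_{j+1}(V_j)\le\Phi_j(V_j)+(q_{j+1}-q_j)d_j$. Chain these inequalities, using $\Phi_1(V_0)=\|w^\star\|$ and $\|V_m\|\le\Phi_m(V_m)$. ∎

**Lemma B.2.** Suppose that each stage $j$ has at least $n_j\lceil4\kappa^2\rceil$ passes, for integers $n_j\ge1$. Then $d_j\le2^{1-n_j}\theta\|w^\star\|$.

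**Proof.** We have $L_{j-1}\mathcal W^\star+\Delta_jw^\star\subseteq L_j\mathcal W^\star$. Lemma 3.2 thus gives $d_j\le2^{-n_j}(d_{j-1}+\theta\|w^\star\|)$, with $d_0=0$. By induction $d_{j-1}\le\theta\|w^\star\|$, and the claim follows. ∎

**Proof of Theorem 4.1.** Lemma B.2 gives $d_j\le\varepsilon\theta\|w^\star\|/(2\kappa)$. Since $q_m=\cot\theta\le1/\theta$, Lemma B.1 gives $\|V_m\|\le(1+\varepsilon/2)\|w^\star\|$. Also,
$$\min_{x\in S}\langle x,V_m\rangle\ge L_m-Rd_m\ge c_m-\varepsilon/2,$$
which is positive by (3). Hence $\rho(V_m)\ge(c_m-\varepsilon/2)/(1+\varepsilon/2)\ge c_m-\varepsilon$. ∎

## Appendix C. Proofs for the Adversarial Construction (Section 4.2)

Fix $0<\theta<\pi/(2m+2)$, and set
$$r=\frac1{\cos^2\theta},\qquad H=\Big(\frac{\sin((m+1)\theta)}{\cos^{2m+1}\theta\,\sin(m\theta)}\Big)^{1/2}.$$
As $\theta\uparrow\pi/(2m+2)$, we have $1/H\to c_m$.

### C.1 The Directions

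**Lemma C.1.** There are vectors $a_0,\dots,a_m,y\in\mathbb R^{m+1}$ such that:

1. $\|a_0\|=1$, $\ \|a_j\|^2=2r^j$ for $j\in[m]$, and $\langle a_i,a_j\rangle=r^j$ for $0\le i<j\le m$.
2. $\langle y,a_j\rangle=1$ for $0\le j\le m$.
3. $\langle y,p\rangle\le\|p\|/H$ for every $p\in\operatorname{span}(a_1,\dots,a_m)$.

**Proof.** For $j\in[m]$, let
$$b_j=\frac{\cos((j-1)\theta)}{\cos\theta\cos(j\theta)},\qquad\text{so that}\qquad 2-b_j=\frac{\cos((j+1)\theta)}{\cos\theta\cos(j\theta)}>0 .$$
Then $b_1=r$, and $b_{j+1}=r/(2-b_j)$ for $j<m$. Take an orthonormal basis $\xi_0,\dots,\xi_m$. Set $a_0=y_0=\xi_0$ and
$$s_j=\sqrt{r^j(2-b_j)},\qquad a_j=r^jy_{j-1}+s_j\xi_j,\qquad y_j=y_{j-1}+\frac{1-b_j}{s_j}\,\xi_j .$$
By induction, $r^j\|y_{j-1}\|^2=b_j$. Indeed, this identity implies
$$r^j\|y_j\|^2=b_j+\frac{(1-b_j)^2}{2-b_j}=\frac1{2-b_j}.$$
It follows that $\|a_j\|^2=2r^j$ and $\langle y_j,a_j\rangle=1$. For $i<j$, we then have $\langle y_j,a_i\rangle=\langle y_{j-1},a_i\rangle=1$ and $\langle a_j,a_i\rangle=r^j$. Taking $y=y_m$ proves claims 1 and 2.

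For claim 3, let $\bar a=\sum_{j=1}^m\Delta_ja_j$, with $L_j$ and $\Delta_j$ as in (2) for the present $\theta$. For $j\in[m]$,
$$\langle a_j,\bar a\rangle=r^j(L_j+\Delta_j)+\sum_{i=j+1}^m r^i\Delta_i .$$
By (2), consecutive values differ by $r^j(L_j+\Delta_j-rL_{j+1})=0$. So all of them equal the last, which is $r^{m+1}L_{m+1}=H^2L_m$. Hence $\|\bar a\|^2=H^2L_m^2$, and the unit vector $e=\bar a/\|\bar a\|$ satisfies $\langle e,a_j\rangle=H$ for $j\in[m]$. Thus $\langle y,p\rangle=\langle e,p\rangle/H$ on their span. ∎

### C.2 Reflections from Projections

Add orthonormal vectors $f_1,\dots,f_m$, orthogonal to $\mathbb R^{m+1}$, and call the resulting space $E$. Define $\mathcal K_0=\{0\}$ and the closed convex cones
$$\mathcal K_j=\operatorname{cone}(a_1,f_1,\dots,a_j,f_j).$$
By Lemma C.1,
$$0\le\langle y,p\rangle\le\|p\|/H\qquad\text{for all }p\in\mathcal K_m. \tag{5}$$

Let $n_j=a_j/r^j$. Then $\langle n_j,a_i\rangle$ equals $1$ for $0\le i<j$, equals $2$ for $i=j$, and is positive for $i>j$. For an integer $K\ge3$, let $\varphi_l=l\pi/K$. *Block* $j$ consists of the vectors
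$$x_{j,l}=n_j+\|n_j\|\cot(\varphi_l)\,f_j,\qquad l=1,\dots,K-1 .$$
List blocks $1,\dots,m$ in order, followed by $y$, and call this list $z_1,\dots,z_N$. Note that $\langle z_i,a_0\rangle=1$ for every $i$. At level $\ell$, *constraint* $i$ is $\langle z_i,\cdot\rangle\ge\ell$.

**Lemma C.2.** Let $j\in[m]$, $\ell\in(0,1]$, and $p_0\in\mathcal K_{j-1}$. For $i=1,\dots,J=j(K-1)$, let $p_i$ be the projection of $p_{i-1}$ onto constraint $i$. Then:

1. Each $p_i$ lies in $\mathcal K_j$ and satisfies constraints $1,\dots,i$.
2. Some $q\in\mathcal K_j$ satisfies all $N$ constraints and has $\|p_J-q\|\le 9/(K\|n_j\|)$.

**Proof.** The projections of a block $b\le j$ change only the two orthonormal coordinates
$$s=\frac{\langle n_b,p\rangle-\ell}{\|n_b\|},\qquad c=\langle f_b,p\rangle .$$
On entering the block, $c\ge0$. Write $(s,c)=\varrho(-\cos\psi,\sin\psi)$, with $\varrho\ge0$ and $\psi\in[0,\pi]$. The $l$-th constraint of the block reads $\varrho\sin(\psi-\varphi_l)\ge0$. If $\varrho=0$, all of these constraints hold and nothing moves. Otherwise, the constraint means $\psi\ge\varphi_l$.

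Inductively, $\psi\ge\varphi_{l-1}$ before the $l$-th projection. If this projection moves the point, it multiplies $\varrho$ by $\cos(\varphi_l-\psi)>0$ and sets the angle to $\varphi_l$. So $c$ stays nonnegative, and the earlier constraints of the block still hold.

The move is a nonnegative multiple of $x_{b,l}$. It therefore keeps the point in $\mathcal K_{j-1}$ if $b<j$, and in $\mathcal K_j$ if $b=j$. Vectors from different blocks have positive inner products, so the constraints of earlier blocks also still hold. This proves claim 1.

For claim 2, let $p\in\mathcal K_{j-1}$ be the point on entering block $j$, and let $B=\langle y,p\rangle\ge0$. Every vector in blocks $j,\dots,m$ also has inner product $B$ with $p$. If $B\ge\ell$, take $q=p=p_J$.

Otherwise, take $q=p+(\ell-B)a_j$. Its inner product is $2\ell-B\ge\ell$ with block $j$, and exactly $\ell$ with the later blocks and with $y$. Its inner products with the earlier blocks exceed those of $p$. So $q$ satisfies all the constraints.

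In the coordinates of block $j$, we have $p=(-\varrho,0)$ and $q=(\varrho,0)$, where $\varrho=(\ell-B)/\|n_j\|\le1/\|n_j\|$. The point $p_J$ has angle $\pi-\pi/K$ and radius $\varrho\cos^{K-1}(\pi/K)$. Thus
$$\|p_J-q\|\le\varrho\Big(\frac\pi K+\frac{\pi^2}{2K}\Big)\le\frac{9\varrho}{K}.\qquad∎$$

### C.3 Encoding the List in Two Tasks

Add two more orthonormal directions $g,h$, bringing the dimension to $2m+3$. For parameters $\mu,\eta,\beta>0$, define the tasks
$$S_1=\{z_i+\mu^{-i}g:\ i\in[N]\}\cup\{h/\beta\},\qquad S_2=\{y-g/\eta,\ \ h/\beta\}. \tag{6}$$
The $h$-coordinate decouples from the others in every projection. In $E'=E\oplus\mathbb Rg$, the two feasible sets at level $\ell$ are
$$A=\{u:\langle z_i+\mu^{-i}g,u\rangle\ge\ell\ \ \forall i\},\qquad B_\eta=\{u:\langle\eta y-g,u\rangle\ge\eta\ell\}.$$
We also use the limiting set $B_0=\{u:\langle g,u\rangle\le0\}$. For $\ell\le1$, all these sets contain $a_0$.

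**Lemma C.3 (One stage).** For every $\delta>0$, there are $K,\mu,\eta$ with the following property. For all $j\in[m]$, $\ell\in(0,1]$, and $p_0\in\mathcal K_{j-1}$ with $\|p_0\|\le2$, every sequence of projections onto $A$ and $B_\eta$ starting at $p_0$ stays within distance $\delta$ of $\mathcal K_j$.

**Proof.** Choose $K$ so that the error in Lemma C.2 is at most $\delta/3$ for every $j$. Let $\Gamma$ be the polygonal path through the points $p_0,\dots,p_J$ of that lemma. It lies in $\mathcal K_j$. By (P1), it stays within distance $3$ of $a_0$, and hence in the ball of radius $4$ about the origin.

Put $M=1+4\max_i\|z_i\|$, so that $|\ell-\langle z_i,p\rangle|\le M$ for all $p\in\Gamma$ and all $i$. Choose $\mu\le1/M$ so small that
$$N\omega+\mu M\le\delta/3,\qquad\text{where }\ \omega=\frac{2\mu M}{\min_i\|z_i\|}.$$

*Step 1: one segment, with $\eta=0$.* Let $F=\Pi_{B_0}\circ\Pi_A$. Suppose that $p\in[p_{i-1},p_i]$ has violation $\nu=\ell-\langle z_i,p\rangle>2\mu M$. Its projection onto the $i$-th halfspace of $A$ alone is $p'+\mu^i\nu'g$, where
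$$\nu'=\frac{\nu}{1+\mu^{2i}\|z_i\|^2}\ge\frac\nu2>\mu M,\qquad p'=p+\mu^{2i}\nu'z_i .$$
The point $p'$ has violation $\nu'$, so it lies on the same segment.

The other constraints of $A$ also hold at $p'+\mu^i\nu'g$:

- For $i'<i$, both endpoints of the segment satisfy constraint $i'$, and the $g$-coordinate is nonnegative.
- For $i'>i$, the $g$-coordinate contributes $\mu^{i-i'}\nu'\ge\nu'/\mu>M$.

Thus this point is $\Pi_A(p)$, and $F(p)=p'$.

Starting at $p_{i-1}$, the map $F$ therefore moves along the segment and shrinks the violation geometrically, until the violation is at most $2\mu M$. The point is then within $\omega$ of $p_i$. The initial violation is at most $M$, so this takes at most $n_0$ applications of $F$, where $n_0$ is independent of $i,j,\ell,p_0$.

*Step 2: the whole path, with $\eta=0$.* Concatenate these runs, jumping to $p_i$ at the end of the $i$-th run. There are at most $N$ jumps, each of length at most $\omega$. Since $F$ is nonexpansive, there is some $n\le Nn_0$ such that $F^t(p_0)$ is within $N\omega$ of $\Gamma$ for all $t\le n$, and
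$$\|F^n(p_0)-p_J\|\le N\omega .$$
For $p\in\Gamma$ we have $p+\mu Mg\in A$, so $\Pi_A$ moves $p$ by at most $\mu M$. Hence the intermediate points $\Pi_A(F^t(p_0))$, for $t<n$, are within $N\omega+\mu M\le\delta/3$ of $\Gamma$ as well.

*Step 3: positive $\eta$.* Repeating a projection has no effect, so we may assume that the given sequence alternates. Compare it with the sequence that uses $B_0$ in place of $B_\eta$. An initial projection onto $B_0$ fixes $p_0$, so the comparison sequence is that of Step 2, delayed by at most one step. By (P1), it stays in the ball of radius $4$.

The formula for projection onto a halfspace shows that $\Pi_{B_\eta}\to\Pi_{B_0}$ as $\eta\to0$, uniformly on this ball and uniformly in $\ell\in(0,1]$. By nonexpansiveness, the errors of successive steps at most add up. Choose $\eta$ so that the two sequences differ by at most $\delta/3$ during their first $2Nn_0+1$ steps.

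Until the comparison sequence reaches $F^n(p_0)$, the given sequence is within $2\delta/3$ of $\Gamma\subset\mathcal K_j$. At that time, it is within $\delta$ of the point $q\in\mathcal K_j$ from Lemma C.2. This point satisfies all $N$ constraints, including $\langle y,q\rangle\ge\ell$, so $q\in A\cap B_\eta$. By (P1), all later iterates remain within $\delta$ of $q$. ∎

### C.4 Main Result

**Proof of Theorem 4.2.** Given $\theta,\beta,\delta$, take the tasks (6) with $K,\mu,\eta$ from Lemma C.3. The vector $a_0+\beta h$ has inner product $1$ with every sample. So the tasks are jointly separable, and $\|w^\star\|\le\sqrt{1+\beta^2}$.

Fix an ordering, a schedule with at most $m$ stages, and an iteration $t\ge1$. Scaling all levels scales all iterates, so we may assume that $\max_{s\le t}\ell_s=1$. The $h$-coordinate of $v_t$ is then $\beta$, and $\|v_t\|\ge\beta$.

Let $u_s$ be the component of $v_s$ in $E'$, for $s\le t$. By (P1), $\|u_s-a_0\|\le1$, so $\|u_s\|\le2$.

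We claim that $d(u_s,\mathcal K_j)\le j\delta$ throughout stage $j$. By induction, the stage begins at a point $u$ within $(j-1)\delta$ of $\mathcal K_{j-1}$. Let $p_0=\Pi_{\mathcal K_{j-1}}(u)$. Since the cone contains the origin, $\|p_0\|\le\|u\|\le2$. Apply the stage's projections to both $u$ and $p_0$. The two trajectories stay within $(j-1)\delta$ of each other, and Lemma C.3 keeps the second within $\delta$ of $\mathcal K_j$. This proves the claim.

In particular, $p=\Pi_{\mathcal K_m}(u_t)$ satisfies $\|p-u_t\|\le m\delta$ and $\|p\|\le\|v_t\|$. The vector $y$ is a convex combination of the samples $y+\mu^{-N}g$ and $y-g/\eta$. By (5),
$$\min_{x\in S}\langle x,v_t\rangle\le\langle y,u_t\rangle\le\frac{\|v_t\|}{H}+m\delta\|y\| .$$
Therefore
$$\rho(v_t)\le\sqrt{1+\beta^2}\,\Big(\frac1H+\frac{m\delta\|y\|}{\beta}\Big).$$
Choose $\theta$ close to $\pi/(2m+2)$, which fixes $H$ and $y$. Then choose $\beta$ small, and finally $\delta$ small, so that the right side is at most $c_m+\varepsilon$. None of these choices depends on the ordering, the schedule, or $t$. ∎

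## Appendix D. Proofs for a Budget of Passes (Section 5)

### D.1 Upper Bound

**Proof of Theorem 5.1.** Let $m=\lfloor n/(30\kappa^2)\rfloor$, so that $m\ge\max\{1,\lceil\log_2\kappa\rceil\}$. Use the levels (1) and the notation of Appendix B. Give stage $j$ a total of $n_j\lceil4\kappa^2\rceil$ passes, where
$$n_j=1+\Big\lceil2\log_2\frac{m+1}{m+1-j}\Big\rceil+\mathbf 1_{\{j=m\}}\lceil\log_2\kappa\rceil .$$
Since $(m+1)^m/m!\le e^m$, we have $\sum_jn_j\le2m+2m\log_2e+m\le6m$. As $\lceil4\kappa^2\rceil\le5\kappa^2$, this uses at most $n$ passes. Assign any remaining passes to the last stage.

Lemma B.2 gives
$$d_j\le\Big(\frac{m+1-j}{m+1}\Big)^2\theta\|w^\star\|,\qquad Rd_m\le\frac\theta4 .$$
Also, $\cos(j\theta)=\sin((m+1-j)\theta)\ge\frac{m+1-j}{m+1}$. By (4) and Lemma B.1,
$$\frac{\|V_m\|}{\|w^\star\|}\le1+\theta^2\sum_{j=1}^{m-1}\frac{m+1-j}{m-j}\le1+2m\theta^2\le1+\pi\theta .$$
By (3), $\min_x\langle x,V_m\rangle\ge1-(\pi+1)\theta/4>0$. Hence
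$$1-\rho(V_m)\le\frac{5\pi+1}{4}\,\theta\le\frac7{m+1}\le\frac{210\,\kappa^2}{n}.\qquad∎$$

### D.2 Lower Bound

**Proof of Theorem 5.2.** Let $\gamma=1/\kappa$ and $s=\sqrt{1-\gamma^2}$. Choose $\psi\in(0,\pi/4]$ with $\sin^2(2\psi)=1/k$. In $\mathbb R^2$, take the two orthonormal pairs
$$u_\pm=(\cos\psi,\pm\sin\psi),\qquad n_\pm=(-\sin\psi,\pm\cos\psi).$$
The task $S_\pm\subset\mathbb R\times\mathbb R^2$ consists of the unit vectors
$$x_\pm=\big(\gamma,\ s(\sin\psi\,u_\pm+\cos\psi\,n_\pm)\big),\qquad x'_\pm=\big(\gamma,\ s(\sin\psi\,u_\pm-\cos\psi\,n_\pm)\big).$$
Since $x_\pm=(\gamma,0,\pm s)$, the average of $x_+$ and $x_-$ is $(\gamma,0,0)$. Therefore $w^\star=(\kappa,0,0)$. Writing an iterate as $v=(\zeta,p)$ with $p=(p_1,p_2)$, we also get $\rho(v)\le\zeta/\|v\|$.

Consider one iteration, and drop the subscript $\pm$. In both schemes, the update is $\alpha x+\alpha'x'$ with $\alpha,\alpha'\ge0$, and the new iterate $v$ satisfies
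$$(\alpha-\alpha')\langle x-x',v\rangle\le0. \tag{7}$$
For Scheme 2, this follows from (P2). For Scheme 1, stationarity gives $\alpha=e^{-\langle x,v\rangle}/\lambda_t$ and $\alpha'=e^{-\langle x',v\rangle}/\lambda_t$, which also imply (7).

Call $\alpha+\alpha'$ the *mass* of the iteration. By (7), the new value of $\langle p,n\rangle$ lies between zero and its old value. A whole visit of total mass $a$ therefore acts as
$$\zeta\mapsto\zeta+\gamma a,\qquad p\mapsto(1-\chi)p+\chi\langle p,u\rangle u+as\sin\psi\,u$$
for some $\chi\in[0,1]$.

Because $\langle u_+,u_-\rangle\ge0$, this map preserves the sector $\operatorname{cone}(u_+,u_-)$, which contains the initial point $0$. In the sector, $|p_2|\le p_1\tan\psi$, and so $\langle p,u\rangle\cos\psi\ge p_1\cos(2\psi)$. Each visit thus gives
$$p_1^{\mathrm{new}}\ge p_1\cos(2\psi)+\tfrac12\,as\sin(2\psi).$$

After at most $k$ visits, the last possibly incomplete, let $\bar a>0$ be the total mass. Then $\zeta=\gamma\bar a$ and $p_1\ge\frac12\bar as\sin(2\psi)\cos^{k-1}(2\psi)$, with the convention $0^0=1$. Consequently,
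$$\frac{p_1^2}{\zeta^2}\ge\frac{\kappa^2-1}{4k}\Big(1-\frac1k\Big)^{k-1}\ge\frac{\kappa^2-1}{4ek}\ge\frac{\kappa^2-1}{11k}.$$
The theorem follows from $\rho(v)\le(1+p_1^2/\zeta^2)^{-1/2}$. ∎
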